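# How many arrays does multivariate batch adjustment need?

Claude

*Autonomous unpublished manuscript*

Multivariate batch adjustment multiplies each array of $p$ genes by a matrix that carries the covariance of its batch to that of a target batch. We study the sample size this requires when structure is placed on the adjustment alone. We assume that the positive definite adjustment matrix has at most $s$ nonzero entries per row, and that it and its inverse have bounded absolute row sums. Genes are sub-Gaussian on a unit scale. The two covariance matrices have eigenvalues at least $1/\kappa$ and are otherwise arbitrary.

Order $\log p$ arrays make the error small on average over genes. Adjusting all genes at once, in the maximum row-sum norm, is much harder. For $s$ and $\kappa$ above absolute constants, the minimax sample size is $\kappa^{\Theta(\sqrt s)}\log p$ when $\log p\ge s\log s\log^2\kappa$. It is $\exp\{\Theta(\sqrt{\log s\log p})\}\log p$ when $\max(\kappa,\log^2p)\le s\le p^{1/64}$. The lower bounds hold even for detecting that a batch effect exists. A short sequence of semidefinite programs succeeds with $(\kappa s)^{O(\sqrt s)}\log p$ arrays. In contrast, the customary adjustment matrix $\Sigma^{*1/2}\Sigma^{-1/2}$ cannot be estimated uniformly consistently from $o(\sqrt p)$ arrays, even when it is known to alter only two specified genes.

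**Keywords:** batch effect; gene expression; minimax lower bound; optimal transport map; sparse estimation

## 1. Introduction

Expression studies are merged because each one is small, and the merger helps only if the systematic differences between laboratories can be removed. Location and scale methods such as that of Johnson *et al.* [1] treat one gene at a time. They need no model for the dependence among genes, and for sub-Gaussian data their $2p$ parameters can be estimated uniformly well from order $\log p$ arrays. However, batches also distort correlations [2], and a gene-wise method leaves that distortion in place.

Lee, Dobbin and Ahn [3] proposed multiplying a batch with covariance $\Sigma$ by $\Sigma^{*1/2}\Sigma^{-1/2}$, where $\Sigma^*$ is the covariance of a target. They estimate both covariances with a $q$-factor model and then threshold the product to make it sparse. Their Frobenius error bound, proved for the product before thresholding, is $o_p\{(p^4q^5\log n/n)^{1/2}\}$. It guarantees consistency only when the batch size $n$ exceeds $p^4$, whereas the method is meant for $n\ll p$. Related covariance corrections are used in neuroimaging [4] and domain adaptation [5].

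The thresholding step in [3] suggests a different question. Biological dependence may be too complicated to estimate, while the technical distortion links each gene to only a few others. Can the distortion then be removed without learning the covariance, and from how many arrays?

Several lines of work come close.

- The positive definite matrix that matches two covariances is the Gaussian optimal transport map [6]. Flamary *et al.* [7] analyze its plug-in estimator. Hütter and Rigollet [8] and Divol *et al.* [9] bound the error of structured transport maps in a loss that is summed over coordinates. Such a loss says little about a particular gene when $p\gg n$.
- The closest uniform result that we know is due to Rayas *et al.* [10]. They recover an $s$-sparse positive definite matrix linking two covariances from order $s^2\log p$ observations. They assume that one covariance is known, and they impose an incoherence condition.
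- Han *et al.* [11] treat the covariance as an unknown nuisance, as we do. Their transformation is a permutation, and their sample sizes are polynomial in $p$.
- Direct estimation of a sparse contrast between two dense matrices appears in work on differential networks [12], where the estimating equation is linear.

In this paper both covariances are unknown, and we assume no factor model, incoherence condition or bound on the largest eigenvalue. For fixed sparsity and conditioning, order $\log p$ arrays suffice, just as for gene-wise adjustment. The dependence on sparsity is unexpected. It is superpolynomial, and we determine it up to a constant in the exponent in two ranges of $p$. We also show that the choice of adjustment matrix matters: sparsity of the matrix used in [3] does not give a logarithmic sample size.

Section 2 sets up the adjustment and two estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

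## 2. Batch effect removal without a covariance model

For a matrix $B$, we write $\|B\|$ for the largest absolute row sum, $\|B\|_2$ for the spectral norm and $|B|_{\max}$ for the largest absolute entry. Vector norms are $|v|_1$, $|v|_2$, $|v|_\infty$ and $|v|_Q=(v^{\mathrm T}Qv)^{1/2}$. A symmetric $B$ satisfies $\|B\|_2\le\|B\|$ and $|Bv|_1\le\|B\|\,|v|_1$.

### 2.1. The ideal adjustment

We observe $n$ arrays from a batch with mean $\mu$ and covariance $\Sigma$, and $n$ unpaired arrays from a target batch with mean $\mu^*$ and covariance $\Sigma^*$. With more batches, each is matched to the target separately.

Many matrices $A$ satisfy $A\Sigma A^{\mathrm T}=\Sigma^*$. Exactly one of them is symmetric positive definite:
$$
T=\Sigma^{-1/2}\big(\Sigma^{1/2}\Sigma^*\Sigma^{1/2}\big)^{1/2}\Sigma^{-1/2},\qquad T\Sigma T=\Sigma^*.
$$
We call $f(y)=T(y-\mu)+\mu^*$ the ideal adjustment. Among affine maps that match the first two moments, it moves the data least in mean square [6]. If the batch effect is itself an affine map with a symmetric positive definite matrix, then $f$ is its inverse. In particular, gene-wise rescaling gives a diagonal $T$ however the genes are correlated. The matrix $\Sigma^{*1/2}\Sigma^{-1/2}$ lacks this property.

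Fix $M\ge2$. Let $\mathcal T$ be the compact set of symmetric positive definite $p\times p$ matrices $B$ that have at most $s$ nonzero entries per row and satisfy $\|B\|\le M$ and $\|B^{-1}\|\le M$. The positions of the nonzero entries are unknown, and their total number may far exceed $n$.

### 2.2. Estimation by covariance matching

Let $\bar Y,\bar Y^*$ be the sample means and $S,S^*$ the sample covariance matrices, with divisor $n$. In [3], a threshold is tuned to make the adjusted sample covariances similar. We apply that principle to the whole matrix and take
$$
\hat T\in\operatorname*{argmin}_{B\in\mathcal T}\ |BSB-S^*|_{\max}. \tag{1}
$$

### 2.3. Convex estimation

Problem (1) is not convex, so we also give an estimator based on semidefinite programming. Put
$$
\lambda=C_0\sqrt{\frac{\log p}{n}},\qquad L=\log(4M^6\kappa s),\qquad r_{\min}=4M^2\lambda\,e^{35M^4\sqrt s\,L}.
$$
Here $C_0$ is the absolute constant fixed at (3), and $\kappa$ is the constant in assumption (ii).

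Start from $B_0=0$, and let $r_t=2^{-t}M$. At step $t=0,1,\dots$, find symmetric matrices $B,D,E,E'$ such that
$$
\begin{gathered}
\|B\|,\|D\|\le M,\qquad \|B-B_t\|\le r_t,\qquad \|DB_t-I\|\le Mr_t,\qquad
\begin{pmatrix}B&I\\ I&D\end{pmatrix}\succeq0,\\
BSB\preceq S^*+E,\qquad DS^*D\preceq S+E',\qquad |E|_{\max},|E'|_{\max}\le2M^2\lambda .
\end{gathered}\tag{2}
$$
If there is no solution, return $\tilde T=I$. If $r_t<r_{\min}$, return $\tilde T=B$. Otherwise form $B_{t+1}$ by keeping the $s$ entries of largest magnitude in each row of $B$, and continue.

By Schur complements, (2) is a semidefinite feasibility problem of size polynomial in $p$. There are $O(\log n)$ steps. The relaxation is a noisy version of the extremal characterization of the matrix geometric mean [13].

## 3. Theoretical properties

Throughout, $2\le s\le p$ and $\kappa\ge2$. The letter $C$ denotes constants that depend only on $M$. We use the following assumptions.

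(i) The arrays are independent, and identically distributed within each batch. Every centered gene expression value $X$, in either batch, satisfies $\mathrm E e^{tX}\le e^{t^2/2}$ for all real $t$.

(ii) $\Sigma\succeq\kappa^{-1}I$ and $\Sigma^*\succeq\kappa^{-1}I$.

(iii) $T\in\mathcal T$.

Assumption (i) restricts only the marginal distributions of the genes. It implies that their variances are at most one, and for Gaussian data it is equivalent to this. Any number of strong or weak latent factors is allowed.

Suppose that $n\ge\log p$. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality [14, Chapter 2] and a union bound give an absolute constant $C_0$ such that
$$
\max\big\{|S-\Sigma|_{\max},\ |S^*-\Sigma^*|_{\max},\ |\bar Y-\mu|_\infty,\ |\bar Y^*-\mu^*|_\infty\big\}\le\lambda \tag{3}
$$
with probability at least $1-p^{-2}$.

**Theorem 1 (Convergence rates for the adjustment estimators).** *Assume (i)–(iii) and $n\ge\log p$. On the event (3),*

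(a) $\displaystyle \|\hat T-T\|\le\min\Big\{\kappa^{C\sqrt s},\ \kappa\, e^{C\sqrt{\log s\log p}}\Big\}\sqrt{\frac{\log p}{n}}$;

(b) $\displaystyle \frac1p\operatorname{tr}\{(\hat T-T)\Sigma(\hat T-T)\}\le C\min\Big\{\sqrt{\frac{\log p}{n}},\ \frac{\kappa s\log p}{n}\Big\}$;

(c) $\displaystyle \|\tilde T-T\|\le(\kappa s)^{C\sqrt s}\sqrt{\frac{\log p}{n}}$.

Part (b) bounds the mean squared error of adjusting a new centered array, averaged over genes. It tends to zero whenever $n/\log p\to\infty$, whatever $s$ and $\kappa$ are. Parts (a) and (c) control every gene, as the next statement makes explicit.

**Corollary 1.** *In the setting of Theorem 1, let $B$ be $\hat T$ or $\tilde T$. Put $h=\|B-T\|$ and $\hat f(y)=B(y-\bar Y)+\bar Y^*$. Then for all $y$,*
$$
|\hat f(y)-f(y)|_\infty\le h|y-\mu|_\infty+(M+1)\lambda,
\qquad
\frac{\|B\Sigma B-\Sigma^*\|_2}{\|\Sigma^*\|_2}\le2Mh+M^2h^2 .
$$

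One might expect the factor in Theorem 1(a) to be improvable to a power of $s$. It is not. Consider two ranges of parameters, each with its own exponent $\Phi$:
$$
\begin{array}{lll}
\text{(A)}&\log p\ge s\log s\,(\log\kappa)^2, &\Phi=\sqrt s\,\log\kappa;\\[2pt]
\text{(B)}&\max\{\kappa,(\log p)^2\}\le s\le p^{1/64},\qquad &\Phi=\sqrt{\log s\,\log p}.
\end{array}
$$

**Theorem 2 (Undetectable batch effects).** *There are absolute constants $s_0$ and $c>0$ with the following property. Let $s\ge s_0$ and $\kappa\ge100$, and suppose that (A) or (B) holds. Then there are centered Gaussian models satisfying (i)–(iii), namely*

- *one model in which the two batches have the same distribution, and*
- *a finite family of models, each with $\|T-I\|\ge1/8$,*

*such that for every $n\le e^{c\Phi}\log p$, the law of the data under the first model is within total variation distance $p^{-1/8}$ of its law under the uniform mixture over the family.*

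*In case (A), every model in the family has $\operatorname{sd}\{(TY-Y)_1\}\ge1/192$, where $Y$ is an array from the batch to be adjusted.*

Let $n^*$ be the smallest $n$ for which some estimator $\check T$ satisfies $\Pr(\|\check T-T\|<1/16)\ge2/3$ under every model obeying (i)–(iii). Theorems 1 and 2 together give our main result.

**Theorem 3 (Minimax sample size).** *Let $s\ge s_0$ and $\kappa\ge100$, and suppose that (A) or (B) holds. Then*
$$
e^{c\Phi}\log p\ \le\ n^*\ \le\ e^{C\Phi}\log p .
$$

The phenomenon is therefore not confined to extremely large $p$. If $s=p^{\alpha}$ with $0<\alpha\le1/64$ and $\kappa\ge100$ fixed, then $n^*=p^{\Theta(\sqrt\alpha)}$ for large $p$. For small $\alpha$ this is far above the familiar $s^2\log p=p^{2\alpha}\log p$.

Our last result concerns the matrix of [3].

**Theorem 4 (The nonsymmetric adjustment).** *Consider pairs of centered Gaussian batches whose covariance eigenvalues lie in $[1/15,35]$, and for which $A=\Sigma^{*1/2}\Sigma^{-1/2}$ equals the identity outside its leading $2\times2$ block. There is an absolute $c>0$ such that, if $n=o(\sqrt p)$, then*
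$$
\liminf_{p\to\infty}\ \inf_{\check A}\ \sup\ \Pr\big(|\check A-A|_{\max}\ge c\big)\ge\frac12 ,
$$
*where the supremum is over all such pairs.*

Thus, without a covariance model, four unknown entries of $A$ at known positions require order $\sqrt p$ arrays at least. For fixed $s$, $\kappa$ and $M$, up to $sp$ unknown entries of $T$ at unknown positions require only order $\log p$.

## 4. Discussion

A sparse positive definite adjustment can be learned without a model for the covariance. Its cost depends strongly on whether accuracy is wanted for a typical gene or for every gene, and a biomarker search needs the latter.

Theorem 2 also limits what diagnostics can establish. Adjustments are commonly judged by principal component plots, nearest-neighbor distances and tests of equal covariance [3]. Below the stated sample size, no function of the data reliably separates identical batches from the alternatives in the theorem. In case (A), those alternatives displace a specified gene by a fixed fraction of its standard deviation.

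The results have limits. The constants have not been optimized and $s_0$ is large, so the theorems describe growth rates and do not give sample sizes for a particular study. We treat adjustment to an observed target, not to a pooled one. If the physical batch effect is not symmetric positive definite, $T$ still equalizes the covariances but need not undo the effect.

Three questions remain open. We have not matched the bounds outside (A) and (B). The convex estimator has $\log(\kappa s)$ in its exponent where the optimum in case (A) has $\log\kappa$. Finally, the construction for Theorem 2 does not keep the largest covariance eigenvalue bounded, and the answer may change if such a bound is imposed.

## Appendix

**Lemma 1 (Powers of a near contraction).** *Let $Q\succeq\kappa^{-1}I$ have diagonal entries at most one, and let $a,\delta\ge0$. Suppose that a matrix $G$ satisfies, for all $v$,*
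$$
|Gv|_1\le e^a|v|_1,\qquad |Gv|_Q^2\le|v|_Q^2+\delta\max(|v|_1,|Gv|_1)^2 .
$$
*If $m\ge1$ is an integer with $m\delta e^{2ma}\le1$, then $|G^mv|_2^2\le2\kappa|v|_1^2$ for all $v$.*

**Lemma 2 (Stability of covariance matching).** *Assume (i)–(iii). Let $B\in\mathcal T$ satisfy $|B\Sigma B-\Sigma^*|_{\max}\le\delta$, and put $H=B-T$. Then*

(a) $\|H\|\le\delta\,(4M^2\kappa)^{6M^4\sqrt s}$;

(b) $\|H\|\le2M\kappa\delta\,(2M^4s)^m\,p^{1/(2m)}$ *for every integer $m\ge1$*;

(c) $p^{-1}\operatorname{tr}(H\Sigma H)\le\min(4M^4\delta,\ 8M^6\kappa s\delta^2)$.

**Lemma 3 (Polynomials on an arc).** *For $0<\theta\le1$, let $\mathcal C_\theta=\{z\in\mathbb C:|1+z|=1,\ |z|\le\theta\}$. For each real $x$ with $|x|\le\theta/8$ there is a probability measure $\omega_x$ on $\mathcal C_\theta$, depending measurably on $x$, such that every polynomial $q$ of degree at most $k$ satisfies*
$$
|q(x)|^2\le e^{16k|x|/\theta}\int|q|^2\,d\omega_x .
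$$

**Lemma 4 (A nearly invariant covariance).** *Let $b,k\ge2$ be integers, and let $\tau\ge2$ and $\gamma\ge1$ satisfy*
$$
32\tau^2\le\sqrt b,\qquad 64k\tau^2\le\sqrt b\,\log\gamma. \tag{4}
$$
*For some $d\le b^{2k^2}$ there are real symmetric $d\times d$ matrices $H$, $\Omega\succeq I$ and $\Gamma_1,\Gamma_2\succeq0$ with the following properties. The matrix $H$ has at most $b+1$ nonzero entries per row, and $1/8\le\|H\|\le1/4$. Moreover,*
$$
\Omega+\Gamma_1=(I+H)\Omega(I+H)+\Gamma_2, \tag{5}
$$
*and for all $v$ and $i=1,2$,*
$$
\Omega_{vv}\le4\gamma,\qquad(\Gamma_i)_{vv}\le10\gamma\tau^{-k},\qquad(H\Omega H)_{11}\ge\gamma/(16\tau^2)^2 .
$$

Lemmas 1 and 2 give the upper bounds. If $B$ nearly matches the covariances, then $T^{-1}B$ is nearly an isometry, and its powers cannot grow until the accumulated error becomes large. For a sparse perturbation, the growth rates in $\ell_1$ and $\ell_2$ differ by a factor of order at most $\sqrt s$. Lemma 4 shows that a tree attains this gap.

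Several ingredients are known. Lemma 2(c) is a version of the stability inequalities in [8, 9]. Lemma 3 is a form of the Bernstein–Walsh inequality [15]. The decomposition of a radial tree into tridiagonal blocks is standard; see [16]. Hiding weak links among many irrelevant variables, as in the proof of Theorem 2, is a device familiar from lower bounds such as [17].

*Proof of Lemma 1.* The entries of $Q$ are at most one in magnitude, so $|v|_Q^2\le|v|_1^2$. Each of the $m$ applications of $G$ increases the squared $Q$-norm by at most $\delta e^{2ma}|v|_1^2$. Hence $\kappa^{-1}|G^mv|_2^2\le|G^mv|_Q^2\le2|v|_1^2$. □

*Proof of Lemma 2.* Put
$$
G=T^{-1}B=I+T^{-1}H,\qquad \Delta=B\Sigma B-\Sigma^*=G^{\mathrm T}\Sigma^*G-\Sigma^* .
$$
The matrix $G$ is self-adjoint for the inner product $u^{\mathrm T}Tv$. Let $u_1,\dots,u_p$ be eigenvectors that are orthonormal for this inner product, with eigenvalues $g_i\in(0,M^2]$. Then $\sum_iu_iu_i^{\mathrm T}=T^{-1}$. Write $h_j=|He_j|_1$ and $h=\max_jh_j=\|H\|\le2M$. Each row of $H$ has at most $2s$ nonzero entries, so
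$$
h_j^2\le2s|He_j|_2^2. \tag{6}
$$

(a) Suppose $h>0$ and choose $j$ with $h_j=h$. Expand $e_j=\sum_ic_iu_i$, and let $g$ be a random variable equal to $g_i$ with probability $c_i^2/T_{jj}$. By (6),
$$
\mathrm E(g-1)^2=\frac{e_j^{\mathrm T}HT^{-1}He_j}{T_{jj}}\ge\frac{h^2}{2sM^2}.
$$
Since $|g-1|\le M^2|\log g|$, we get $\mathrm E\log^2g\ge h^2/(2sM^6)$.

Let $L_0=\log(4M^2\kappa)$ and $m=\lceil M^3\sqrt s\,L_0/h\rceil$. The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$, so
$$
\mathrm E(g^{2m}+g^{-2m})\ge2\cosh\big\{2m(\mathrm E\log^2g)^{1/2}\big\}>e^{L_0}=4M^2\kappa. \tag{7}
$$

For all $v$ we have $\big||Gv|_{\Sigma^*}^2-|v|_{\Sigma^*}^2\big|\le\delta|v|_1^2$. Therefore both $G$ and $G^{-1}=I-B^{-1}H$ satisfy the hypotheses of Lemma 1 with $Q=\Sigma^*$ and $a=Mh$. If $m\delta e^{2mMh}\le1$, that lemma gives
$$
\mathrm Eg^{\pm2m}=|G^{\pm m}e_j|_T^2/T_{jj}\le2M^2\kappa,
$$
which contradicts (7). Hence $h<\delta\,mh\,e^{2Mmh}\le\delta e^{3Mmh}$. Finally, $mh\le M^3\sqrt s\,L_0+2M\le2M^3\sqrt s\,L_0$.

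(b) Let $r=2m-1$ and $W=(T^{-1}H)^rT^{-1}=\sum_i(g_i-1)^ru_iu_i^{\mathrm T}$. Since $u_i^{\mathrm T}\Delta u_i=(g_i^2-1)|u_i|_{\Sigma^*}^2$ and $g_i+1\ge1$,
$$
\sum_i(g_i-1)^{2m}|u_i|_{\Sigma^*}^2\le\operatorname{tr}(\Delta W)\le\delta\sum_{j,l}|W_{jl}|. \tag{8}
$$

The matrices with entries $|(T^{-1})_{jl}|/M$ and $|H_{jl}|/\max(h_j,h_l)$, where $0/0=0$, are symmetric with row sums at most one. Increase their diagonals to obtain doubly stochastic matrices $Q_1$ and $Q_2$. Let $J_0,\dots,J_{2r+1}$ be a Markov chain that starts from the uniform distribution and uses $Q_1,Q_2,Q_1,\dots$ in turn. Every $J_i$ is uniform. The arithmetic–geometric mean inequality gives
$$
\sum_{j,l}|W_{jl}|\le M^{r+1}p\ \mathrm E\prod_{i=1}^r\max(h_{J_{2i-1}},h_{J_{2i}})\le2M^{2m}\sum_jh_j^{2m-1}. \tag{9}
$$

The numbers $g_i-1$ are the eigenvalues of $T^{-1/2}HT^{-1/2}$, so $\operatorname{tr}H^{2m}\le M^{2m}\sum_i(g_i-1)^{2m}$. Also $|u_i|_{\Sigma^*}^2\ge1/(\kappa M)$, and $\{(H^2)_{jj}\}^m\le(H^{2m})_{jj}$ by Jensen's inequality. Combining these facts with (6), (8) and (9),
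$$
\sum_jh_j^{2m}\le(2s)^m\operatorname{tr}H^{2m}\le2M\kappa\delta\,(2M^4s)^m\sum_jh_j^{2m-1}.
$$
By Hölder's inequality, the last sum is at most $p^{1/(2m)}(\sum_jh_j^{2m})^{1-1/(2m)}$. Since $h\le(\sum_jh_j^{2m})^{1/(2m)}$, part (b) follows.

(c) For $m=1$, the left side of (8) equals
$$
\sum_i|Hu_i|_\Sigma^2=\operatorname{tr}(H\Sigma HT^{-1})\ge\operatorname{tr}(H\Sigma H)/M .
$$
Thus $\operatorname{tr}(H\Sigma H)\le2M^3\delta\sum_jh_j$. Now use $\sum_jh_j\le2Mp$ for the first bound. For the second, use $\sum_jh_j\le\{2sp\kappa\operatorname{tr}(H\Sigma H)\}^{1/2}$, which follows from (6) and (ii). □

*Proof of Lemma 3.* For $x=0$, take the point mass at $0$. Otherwise define
$$
\zeta(w)=\frac\theta4\Big(\frac1w-w\Big),\qquad z(w)=\frac{2\zeta(w)}{1-\zeta(w)} .
$$
When $|w|=1$, $\zeta(w)$ is purely imaginary with modulus at most $\theta/2$, so $z(w)\in\mathcal C_\theta$. The rational function $z(w)$ has exactly one pole in the closed unit disc. It is simple and lies at the point $w_0\in(0,\theta/4)$ where $\zeta=1$.

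Let $\beta(w)=(w-w_0)/(1-w_0w)$. Then $|\beta|=1$ on the unit circle and $|\beta'|\le2$ on the disc. The function $\beta(w)^kq(z(w))$ is holomorphic on a neighborhood of the closed disc.

Choose $w_x\in(-1,1)$ with $\zeta(w_x)=x/(2+x)$, so that $z(w_x)=x$. Since $1/t-t\ge2(1-t)$ for $t>0$, we have $1-|w_x|\le2|x|/\theta$. Consequently
$$
|\beta(w_x)|\ge1-4|x|/\theta\ge e^{-8|x|/\theta}.
$$
Let $\omega_x$ be the image under $z(\cdot)$ of the Poisson measure of the unit circle at $w_x$. The Poisson formula and Jensen's inequality give $|\beta(w_x)|^{2k}|q(x)|^2\le\int|q|^2d\omega_x$. □

*Proof of Lemma 4.*

*The tree.* Take the complete rooted $b$-ary tree with levels $0,\dots,k^2+k$, and label the root $1$. It has $d\le b^{k^2+k+1}\le b^{2k^2}$ vertices. Let $H$ be its weighted adjacency matrix, with weight $\tau^{-\ell/k}/(8b)$ on the edges between levels $\ell$ and $\ell+1$. The row sum is $1/8$ at the root. Since $\tau\le b$, it is at most $\tau^{-\ell/k}/4$ at level $\ell$.

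For a vector $u$ supported on one level other than the last, let $Fu$ take the value $u(v)/\sqrt b$ at each child of $v$. This map is an isometry into the next level. Let $\mathcal B_0=\{e_1\}$. For $\ell\ge1$, let $\mathcal B_\ell$ be an orthonormal basis of the vectors on level $\ell$ that sum to zero over each set of siblings. The vectors $F^mu$, with $u\in\mathcal B_\ell$ and $\ell+m\le k^2+k$, form an orthonormal basis of $\mathbb R^d$. For a vertex $v$ at level $\ell+m$,
$$
\sum_{u\in\mathcal B_\ell}(F^mu)(v)^2\le b^{-m}. \tag{10}
$$

Put $a_\ell=\tau^{-\ell/k}/(8\sqrt b)$. For $u\in\mathcal B_\ell$,
$$
HF^mu=a_{\ell+m}F^{m+1}u+a_{\ell+m-1}F^{m-1}u,
$$
where terms beyond either end of the chain are omitted. So $H$ preserves the span of each chain $u,Fu,\dots$ and has spectral norm at most $2a_\ell$ on it.

*Approximate eigenvectors.* For $\ell\le k^2$, define real polynomials by $P_{\ell,-1}=0$, $P_{\ell,0}=1$ and
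$$
zP_{\ell,m}(z)=a_{\ell+m}P_{\ell,m+1}(z)+a_{\ell+m-1}P_{\ell,m-1}(z),\qquad 0\le m<k .
$$
Then $F^mu=P_{\ell,m}(H)u$ for $u\in\mathcal B_\ell$. Set $\phi_u(z)=\sum_{m<k}P_{\ell,m}(z)F^mu$. The recurrence gives
$$
\psi_u(z):=(H-zI)\phi_u(z)=a_{\ell+k-1}\big\{P_{\ell,k-1}(z)F^ku-P_{\ell,k}(z)F^{k-1}u\big\}. \tag{11}
$$

Let $\theta_\ell=\sqrt b\,a_\ell/(2\tau^2)$, which is at most $1/64$. For $m<k$, both $\theta_\ell/a_{\ell+m}$ and the ratio $\tau^{1/k}$ of consecutive $a$'s are at most $\sqrt b/(2\tau)$. By induction,
$$
|P_{\ell,m}(z)|\le(\sqrt b/\tau)^m\qquad(|z|\le\theta_\ell,\ 0\le m\le k). \tag{12}
$$

*The covariance.* Let $\rho_\ell$ be the spectral measure of $H$ at $u\in\mathcal B_\ell$. It does not depend on the choice of $u$. It is supported on $[-2a_\ell,2a_\ell]$, where $|x|/\theta_\ell\le4\tau^2/\sqrt b\le1/8$.

Apply Lemma 3 with $\theta=\theta_\ell$. Let $\nu_\ell$ be $\int\omega_x\,d\rho_\ell(x)$ plus a unit mass at an endpoint of the arc, so that $\nu_\ell$ has total mass two. By (4),
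$$
\int q^2\,d\rho_\ell\le\gamma\int|q|^2\,d\nu_\ell\qquad\text{for real polynomials $q$ of degree at most }k. \tag{13}
$$

Call the span of $u,\dots,F^{k-1}u$, for $u\in\mathcal B_\ell$ and $\ell\le k^2$, a *head*. Distinct heads are orthogonal. Let $\Pi$ be the orthogonal projection onto the complement of all heads. With $\dagger$ denoting conjugate transpose, define
$$
\Omega=\Pi+\gamma\sum_{\ell\le k^2}\sum_{u\in\mathcal B_\ell}\operatorname{Re}\!\int\phi_u\phi_u^\dagger\,d\nu_\ell,
\qquad
\Xi=H\Pi H+\gamma\sum_{\ell\le k^2}\sum_{u\in\mathcal B_\ell}\operatorname{Re}\!\int\psi_u\psi_u^\dagger\,d\nu_\ell .
$$

The matrix $\Omega$ is block diagonal over the heads and their complement. For a real vector $y=\sum_{m<k}c_mF^mu$ in a head, put $q=\sum_mc_mP_{\ell,m}$. Then $|y|_2^2=\int q^2d\rho_\ell$ and $y^{\mathrm T}\Omega y=\gamma\int|q|^2d\nu_\ell$. So (13) gives $\Omega\succeq I$.

By (10) and (12),
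$$
\Omega_{vv}\le1+2\gamma\sum_{m\ge0}\tau^{-2m}\le4\gamma .
$$
Since $e_1^{\mathrm T}H\phi_{e_1}(z)=a_0P_{0,1}(z)=z$, the endpoint mass gives $(H\Omega H)_{11}\ge\gamma\theta_0^2=\gamma/(16\tau^2)^2$.

*The defect.* Put $t=\tau^{-k}$. By (10)–(12), the double sum in $\Xi$ contributes at most
$$
\frac{2\gamma}{64b}\Big(\frac{\tau^2t^2}{b}+bt^2\Big)\le\frac{\gamma t^2}{16}
$$
to any diagonal entry. For the other term, use
$$
(H\Pi H)_{vv}^{1/2}=|\Pi He_v|_2\le\sum_w|H_{wv}|\,\Pi_{ww}^{1/2}.
$$
If $v$ is at a level below $k^2$, its neighbors satisfy $\Pi_{ww}\le\sum_{m\ge k}b^{-m}\le2t^2$ by (10). If $v$ is at level $k^2$ or beyond, its row sum is at most $t/4$. In both cases $(H\Pi H)_{vv}\le t^2/4$. Hence $\Xi_{vv}\le\gamma t^2/2$.

Finally, for complex vectors $x,y$ and $w=t^{1/2}x-t^{-1/2}y$,
$$
(x+y)(x+y)^\dagger+ww^\dagger=(1+t)xx^\dagger+(1+t^{-1})yy^\dagger,\qquad ww^\dagger\preceq2t\,xx^\dagger+2t^{-1}yy^\dagger .
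$$
Apply this to $(x,y)=((1+z)\phi_u,\psi_u)$ and to $(x,y)=(\Pi e_v,H\Pi e_v)$. In the first case $x+y=(I+H)\phi_u$, and $xx^\dagger=\phi_u\phi_u^\dagger$ because $|1+z|=1$. Sum and integrate with the weights that define $\Omega$, and take real parts. This gives (5) with
$$
\Gamma_1=t\Omega+(1+t^{-1})\Xi,\qquad 0\preceq\Gamma_2\preceq2\Gamma_1 .
$$
The diagonal entries of $\Gamma_1$ are at most $5\gamma t$, which completes the proof. □

*Proof of Theorem 1.* Put $\delta=4M^2\lambda$. On (3), the matrices $BSB-S^*$ and $B\Sigma B-\Sigma^*$ differ entrywise by at most $2M^2\lambda$ for every $B\in\mathcal T$. Comparing $\hat T$ with $T$ in (1) gives $|\hat T\Sigma\hat T-\Sigma^*|_{\max}\le\delta$. Parts (a) and (b) now follow from Lemma 2, taking $m=\lceil(\log p/\log s)^{1/2}\rceil$ in Lemma 2(b).

For (c), we show by induction that $\|B_t-T\|\le r_t$ at every step reached. This holds for $t=0$. Assume it for $t$ and write $r=r_t$. The choice $B=T$, $D=T^{-1}$, $E=TST-S^*$ and $E'=T^{-1}S^*T^{-1}-S$ satisfies (2), so the problem is feasible.

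Every solution has $B\succ0$ and $D\succeq B^{-1}$. It also has $\|B-T\|\le2r$ and $\|DT-I\|\le2Mr$, and therefore $\|D-T^{-1}\|\le2M^2r$. If $r<r_{\min}$, the algorithm stops with error less than $2r_{\min}$, which is the bound in (c). Suppose then that $r\ge r_{\min}$.

Put $G=T^{-1}B$ and $G'=TD$. By (2) and (3),
$$
|Gv|_{\Sigma^*}^2=|Bv|_\Sigma^2\le|v|_{\Sigma^*}^2+\delta|v|_1^2,\qquad
|G'v|_\Sigma^2=|Dv|_{\Sigma^*}^2\le|v|_\Sigma^2+\delta|v|_1^2 .
$$
Both matrices satisfy the $\ell_1$ condition of Lemma 1 with $a=2M^3r$. Take $m=\lceil6M\sqrt s\,L/r\rceil$. Then $m\ge L$ and $mr\le7M\sqrt s\,L$, so
$$
m\delta e^{2ma}\le(\delta/r)e^{5M^3mr}\le r_{\min}/r\le1 .
$$
Thus Lemma 1 applies to both $G$ and $G'$.

Let $v$ be a unit vector with at most $2s$ nonzero entries, and put $w=Tv$. Then $|w|_1^2/|w|_2^2\le2sM^4$. The matrices $G$ and $G'$ are self-adjoint for the inner products given by $T$ and $T^{-1}$, respectively. Jensen's inequality and Lemma 1 give
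$$
\Big(\frac{v^{\mathrm T}Bv}{v^{\mathrm T}Tv}\Big)^{2m}\le\frac{|G^mv|_T^2}{|v|_T^2}\le e^L,
\qquad
\Big(\frac{w^{\mathrm T}Dw}{v^{\mathrm T}Tv}\Big)^{2m}\le\frac{|G'^mw|_{T^{-1}}^2}{|w|_{T^{-1}}^2}\le e^L .
$$
By the Cauchy–Schwarz inequality and $D\succeq B^{-1}$,
$$
(v^{\mathrm T}Tv)^2=(v^{\mathrm T}w)^2\le(v^{\mathrm T}Bv)(w^{\mathrm T}Dw).
$$
It follows that $|\log(v^{\mathrm T}Bv/v^{\mathrm T}Tv)|\le L/(2m)$, and so $|v^{\mathrm T}(B-T)v|\le ML/m$. Hence every principal submatrix of $B-T$ of order at most $2s$ has spectral norm at most $ML/m$.

Fix a row $j$, and let $J$ be the union of its supports in $T$ and $B_{t+1}$. Then $j\in J$ and $|J|\le2s$. Row $j$ of $B$, restricted to $J$, is therefore within $\sqrt{2s}\,ML/m$ of row $j$ of $T$ in $\ell_1$. Row $j$ of $B_{t+1}$ is a best $s$-term approximation to this restriction, so it is at least as close to the restriction as row $j$ of $T$ is. Therefore
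$$
\|B_{t+1}-T\|\le2\sqrt{2s}\,ML/m\le r/2 . \qquad\square
$$

*Proof of Corollary 1.* For the first bound, write
$$
\hat f(y)-f(y)=(B-T)(y-\mu)-B(\bar Y-\mu)+(\bar Y^*-\mu^*).
$$
For the second, write $B\Sigma B=(I+K)\Sigma^*(I+K)^{\mathrm T}$, where $K=(B-T)T^{-1}$ has $\|K\|_2\le Mh$. □

*Proof of Theorem 2.*

*Parameters.* Let $b=s-3$, and choose
$$
\begin{array}{llll}
\text{in case (A):}&\gamma=\kappa/36,&\tau=2,&k=\lfloor\sqrt b\,(\log\gamma)/256\rfloor;\\[2pt]
\text{in case (B):}&\gamma=100/36,&\tau=s^{1/16},&k=\lfloor\tfrac14(\log p/\log s)^{1/2}\rfloor .
\end{array}
$$
In case (A), $\log\gamma\ge(\log\kappa)/5$. In case (B), $\log\gamma\ge1$ and $2\le k\le s^{1/4}$. So if $s_0$ is large enough, the hypotheses of Lemma 4 hold in both cases, and $k\log\tau$ is at least an absolute multiple of $\Phi$. In both cases $16k^2\log s\le\log p$, so $d\le p^{1/8}$.

Define
$$
\epsilon=(10\gamma\tau^{-k})^{1/4},\qquad\eta=36\gamma\tau^{-k/4}\ge6\epsilon\sqrt\gamma .
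$$
After increasing $s_0$, we have $\eta\le1/100$ and $1/(48\eta)\ge e^{c\Phi}$ for an absolute $c>0$. It suffices to treat $n\le(\log p)/(48\eta)$.

*A model on $2d$ genes.* Take $H,\Omega,\Gamma_1,\Gamma_2$ from Lemma 4. Put $T_0=I+H$ and $R=(I+T_0)^{-1}$, so that $\|R\|_2\le1$. Let $U,\xi_1,\xi_2,Z$ be independent centered Gaussian vectors with covariances $\Omega,\Gamma_1,\Gamma_2,I$. Each coordinate of $\xi_1$ and $\xi_2$ has standard deviation at most $\epsilon^2$. Define
$$
Y=\begin{pmatrix}U+\xi_1-\epsilon RZ\\ Z+\epsilon^{-1}(\xi_2-T_0\xi_1)\end{pmatrix},
\qquad
T=\begin{pmatrix}T_0&\epsilon I\\ \epsilon I&I\end{pmatrix}.
$$
Call the first $d$ coordinates *tree genes* and the others *partners*. The batch to be adjusted has the law of $Y$, and the target has the law of $TY$.

Since $I-T_0R=R$, the tree part of $TY$ is $T_0U+\xi_2+\epsilon RZ$. By (5), the tree genes have exactly the same joint law in the two batches.

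The matrix $T$ has at most $b+3=s$ nonzero entries per row, and $1/8\le\|T-I\|\le1/3$. So it is positive definite with $\|T\|,\|T^{-1}\|\le2$. Since $\Omega\succeq I$,
$$
\operatorname{cov}(Y)\succeq
\begin{pmatrix}I&-\epsilon R\\0&I\end{pmatrix}
\begin{pmatrix}I&-\epsilon R\\0&I\end{pmatrix}^{\mathrm T}
\succeq(1-\epsilon)^2I,
\qquad \operatorname{cov}(TY)\succeq\tfrac14I .
$$
Tree genes have standard deviation at most $3\sqrt\gamma$. A partner has standard deviation at most $1+3\epsilon$ in $Y$, and at most $1+3\epsilon+3\epsilon\sqrt\gamma\le1+\eta$ in $TY$.

If $e$ is the coordinate vector of a partner, then $|T^{-1}e|_2\le1+2\epsilon$. In either batch, the partner's diagonal entry in the precision matrix is therefore at most $(1+2\epsilon)^2/(1-\epsilon)^2$. Its conditional variance $\sigma^2$ given any set of other genes, and its marginal variance $\sigma_0^2$, thus satisfy
$$
1-2\eta\le\sigma^2\le\sigma_0^2\le1+3\eta. \tag{14}
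$$

*Hiding the partners.* Place the tree genes at positions $1,\dots,d$. Among the remaining positions, fix $d$ disjoint pools of size $N=\lfloor p/d\rfloor-1\ge p^{3/4}$. A model in the family is obtained by placing partner $l$ at one position of pool $l$, for each $l$, using the same positions in both batches. All other genes are independent standard normal, and $T$ acts on them as the identity.

In the model with identical batches, the tree genes have their common law and all other genes are independent standard normal.

Dividing all genes by $3\sqrt\gamma$ makes the variances at most one and the eigenvalues at least $1/(36\gamma)\ge1/\kappa$. So (i)–(iii) hold for the rescaled models. The first coordinate of $TY-Y$ is $(HU)_1$ plus terms independent of $U$. After rescaling, its standard deviation is at least $1/(48\tau^2)$, which is $1/192$ in case (A). Rescaling does not change total variation distance, so we continue with the unscaled variables.

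*The distance.* For $0\le l\le d$, let $\mathbb P_l$ be the law of the data when partners $1,\dots,l$ are placed uniformly at random in their pools and the later partners are replaced by independent standard normal genes. Then $\mathbb P_0$ is the model with identical batches, and $\mathbb P_d$ is the mixture.

To compare $\mathbb P_{l-1}$ with $\mathbb P_l$, reveal the positions of the first $l-1$ partners. This can only increase the distance. Condition on those positions and on all data outside pool $l$; their joint law is the same under the two measures.

The conditional likelihood ratio is $N^{-1}\sum_{i=1}^N\Lambda(X_i)$. Here $X_i\in\mathbb R^{2n}$ holds the data of the $i$th gene in the pool, and $\Lambda$ is the conditional density of partner $l$ relative to the standard normal law. Under $\mathbb P_{l-1}$, the terms are conditionally independent with mean one. Hence
$$
\operatorname{TV}(\mathbb P_{l-1},\mathbb P_l)\le\tfrac12\big\{\mathrm E\Lambda(X_1)^2/N\big\}^{1/2},
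$$
where the expectation is under $\mathbb P_{l-1}$ and includes the conditioning variables.

In a single array, the conditional law of the partner is normal with variance $\sigma^2$ and a mean $\chi$ that is centered normal with variance $\sigma_0^2-\sigma^2$. By Gaussian integration and (14), this array contributes the factor
$$
\mathrm E\,\frac{\exp\{\chi^2/(2-\sigma^2)\}}{\sigma\sqrt{2-\sigma^2}}
=\big\{\sigma^2(2+\sigma^2-2\sigma_0^2)\big\}^{-1/2}\le(1-10\eta)^{-1/2}\le e^{6\eta}.
$$
The $2n$ arrays are independent, so $\mathrm E\Lambda(X_1)^2\le e^{12n\eta}\le p^{1/4}$. Summing over $l$,
$$
\operatorname{TV}(\mathbb P_0,\mathbb P_d)\le d\,p^{1/8}N^{-1/2}\le p^{-1/8}. \qquad\square
$$

*Proof of Theorem 3.* The upper bound follows from Theorem 1(a); in case (B), note that $\kappa\le s\le e^{\Phi}$.

For the lower bound, suppose that an estimator $\check T$ meets the requirement with $n\le e^{c\Phi}\log p$. Consider the event $\|\check T-I\|\ge1/16$. It has probability at most $1/3$ under the model of Theorem 2 with identical batches, and at least $2/3$ under each model in the family. This contradicts the total variation bound, since $p^{-1/8}<1/3$. □

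*Proof of Theorem 4.* Let $u$ be a unit vector that vanishes on the first two coordinates and has entries $\pm(p-2)^{-1/2}$ elsewhere. In the orthonormal frame $(e_1,e_2,u)$, set
$$
\Sigma^{1/2}=\begin{pmatrix}3&1&1\\1&1&0\\1&0&1\end{pmatrix},\qquad
\Sigma^{*1/2}=\begin{pmatrix}4&2&1\\2&2&0\\1&0&1\end{pmatrix},
$$
and let both act as $\sqrt2\,I$ on the orthogonal complement. The first matrix has eigenvalues $1$ and $2\pm\sqrt3$. The second exceeds it by a positive semidefinite matrix of norm two. So all covariance eigenvalues lie in $[1/15,35]$.

Direct multiplication gives $A=A_0\oplus I$ for every $u$, where $A_0=\begin{pmatrix}1&1\\0&2\end{pmatrix}$. In the same frame,
$$
\Sigma=\begin{pmatrix}11&4&4\\4&2&1\\4&1&2\end{pmatrix},\qquad
\Sigma^*=\begin{pmatrix}21&12&5\\12&8&2\\5&2&2\end{pmatrix}.
$$

Let $V$ and $V^*$ be the leading $2\times2$ blocks of these matrices. As a comparison model, take the covariances $V\oplus2I$ and $V^*\oplus2I$. This model belongs to the class, and its matrix is $A_1\oplus I$ with $A_1=V^{*1/2}V^{-1/2}$.

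The matrix $V^{1/2}$ is proportional to $V+\sqrt6\,I$, and $A_0(V+\sqrt6\,I)$ has off-diagonal entries $6+\sqrt6$ and $8$. So $A_0V^{1/2}$ is not symmetric, and $A_1\ne A_0$. Put $c=|A_1-A_0|_{\max}/2$.

Whiten each batch by its comparison covariance. The model indexed by $u$ then has covariance $I+\Delta_u$, where $\Delta_u=\rho(wu^{\mathrm T}+uw^{\mathrm T})$. The number $\rho\in(0,1)$ and the unit vector $w\in\operatorname{span}(e_1,e_2)$ depend only on the batch. Under the comparison model, the likelihood ratios of one array satisfy
$$
\mathrm E(\Lambda_u\Lambda_{u'})=\det(I-\Delta_u\Delta_{u'})^{-1/2}=(1-\rho^2u^{\mathrm T}u')^{-1}\le e^{C_1|u^{\mathrm T}u'|}
$$
for an absolute constant $C_1$.

For independent uniform $u$ and $u'$, the variable $\sqrt{p-2}\;u^{\mathrm T}u'$ is sub-Gaussian with parameter one. The chi-squared divergence of the uniform mixture from the comparison model is therefore at most $\mathrm E\exp(2C_1n|u^{\mathrm T}u'|)-1$, which tends to zero when $n=o(\sqrt p)$. So the total variation distance tends to zero. The events $|\check A-A_0\oplus I|_{\max}<c$ and $|\check A-A_1\oplus I|_{\max}<c$ are disjoint, and the result follows. □
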